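# Approximate monotonicity of the rank score: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The rank score measures the centrality of a point using only comparisons between distances. Rendsburg and Garreau proved that, for rotationally invariant sub-Gaussian data, it decreases away from the center up to a Gaussian term and a sampling error. Their proof rests on a half-space representation and a long case analysis of polynomial inequalities. We show that the theorem follows from a one-line comparison of two distances and Chebyshev's inequality, with a smaller sampling error. The theorem leaves the constant in the exponent unspecified. Ours is the best dimension-free constant when atoms are allowed, and in the absence of atoms a one-line convexity argument recovers the larger constant of the original proof.

**Keywords** Triplet comparisons · Rank score · Statistical depth functions · Rotational invariance

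## 1 Introduction

Suppose that a sample from a distribution $P$ on $\mathbb R^d$ can be examined only through questions of the form

$$\|y-x\|\overset{?}{<}\|y-z\|. \tag{1}$$

We may think of $y$ as a judge who chooses the closer of two candidates $x$ and $z$. The *rank score* $S_R(x)$ of Rendsburg and Garreau [11] is the fraction of these contests that $x$ wins when judge and opponent range over the sample.

If $P$ is rotationally invariant, a centrality measure should decrease away from the origin. This can fail for the rank score, but the main theorem of [11] limits the failure. It states that for sub-Gaussian $P$ there is a constant $c>0$ such that, for any fixed points with $\|x'\|\le\|x\|$, a sample of size $n\ge2$ satisfies

$$S_R(x)\le S_R(x')+e^{-c\|x\|^2}+\sqrt{\frac{40}{\delta n}} \tag{2}$$

with probability greater than $1-\delta$ [11, Theorem 2].

This note contributes the following:

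- **A short proof.** We prove Eq. (2) under the same assumptions, with $4$ in place of $40$. The idea is that a candidate who moves toward the origin can only lose the votes of judges from whom it moves away, and those judges lie in a tail of $P$.
- **The constant in the exponent.** We show that our constant is optimal among dimension-free ones. When $x'$ is not an atom of $P$, we also obtain the intermediate bound [11, Proposition 6] and its larger constant, with convexity replacing the case analysis.

Section 2 reviews earlier work and Sect. 3 fixes the setting. The proof of the theorem is complete at the end of Sect. 4, and Sect. 5 treats the constant. The Appendix, which is not needed for the proof, determines the dimensions in which the exponential term can be dropped.

## 2 Related work

Centrality scores based on triplets were proposed by Heikinheimo and Ukkonen [4] and by Kleindessner and von Luxburg [6], the latter building on the lens depth [8]. Monotonicity along rays is one of the axioms for depth functions of Zuo and Serfling [12]. Geenens et al. [3] give centrally symmetric examples in which the lens depth violates it.

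The only earlier proof of Eq. (2) that we know is that of Rendsburg and Garreau [11]. They fix the opponent, rotate the half-space of favorable judges into a standard position, and compare the resulting offsets for $x$ and $x'$. This comparison splits into three cases and requires expanding and factoring polynomials in several variables [11, Appendices B and C]. Our proof fixes the judge instead, and no offsets appear. Their half-space reduction returns only in Sect. 5.1, where we rederive it. For the sampling error we use, as they do, the classical variance count for U-statistics [5].

The expected rank score has also been studied under other names. Liu et al. [7] define metric quantiles through its complement. In [7, Section 4.5], they reformulate exact monotonicity by splitting the space according to which of two candidates is closer, and they note that it holds for elliptical densities that decrease along rays. Proposition 1 uses the same split and bounds the unfavorable part by its mass. Lyu and Zhou [9] derive depth properties of a calibrated score, taking monotonicity of the expected score as an assumption, and in [10] they develop inference for the induced ranks.

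## 3 Preliminaries

Let $X_1,\dots,X_n,Y,Z$ be independent with distribution $P$ on $\mathbb R^d$, where $n\ge2$. We write $e_1$ for the first standard basis vector and $Y_1=\langle Y,e_1\rangle$.

**Definition 1** (*Rank score*) For $x\in\mathbb R^d$, the *rank score* and its expectation, the *scoring probability*, are

$$S_R(x):=\frac1{n(n-1)}\sum_{i\ne j}\mathbb 1_{\{\|X_i-x\|<\|X_i-X_j\|\}},\qquad q_R(x):=\mathbb P(\|Y-x\|<\|Y-Z\|).$$

This is the form of the score used for random samples in [11, Appendix A]. We do not need to exclude ties.

**Definition 2** (*Rotational invariance*) We call $P$ *rotationally invariant* if $\mathrm RY$ has distribution $P$ for every rotation $\mathrm R$ around the origin. As in [11], for $d=1$ this means that $P$ is symmetric.

Rotations preserve distances and act transitively on each sphere around the origin. For such $P$, the value $q_R(x)$ therefore depends only on $\|x\|$, and $\langle Y,u\rangle$ is distributed as $Y_1$ for every unit vector $u$. In particular, $Y_1$ is symmetric.

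**Definition 3** (*sub-Gaussian*) We call $P$ *sub-Gaussian* if for every $u\in\mathbb R^d$ there is $c_u>0$ with $\mathbb P(|\langle Y,u\rangle|>t)\le2e^{-c_ut^2}$ for all $t\ge0$.

If $P$ has both properties, we put $\kappa:=c_{e_1}$. By symmetry,

$$\mathbb P(Y_1>t)\le e^{-\kappa t^2}\qquad\text{for all }t\ge0. \tag{3}$$

The following lemma passes from scoring probabilities to scores. It holds for every $P$.

**Lemma 1** (Concentration of score differences) *Let $x,x'\in\mathbb R^d$, $0<\delta<1$, and $\Delta:=S_R(x)-S_R(x')$. With probability greater than $1-\delta$,*

$$\big|\Delta-\big(q_R(x)-q_R(x')\big)\big|\le\sqrt{\frac4{\delta n}}.$$

*Proof* The variable $\Delta$ has mean $q_R(x)-q_R(x')$ and is an average of $n(n-1)$ terms in $[-1,1]$, indexed by ordered pairs $(i,j)$. Any two terms have covariance at most $1$, and they are independent if their pairs are disjoint. Each pair meets $n(n-1)-(n-2)(n-3)=4n-6$ pairs, including itself. Hence

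$$\operatorname{Var}(\Delta)\le\frac{4n-6}{n(n-1)}<\frac4n,$$

and Chebyshev's inequality gives the claim. □

## 4 Approximate monotonicity of the rank score

We first treat the scoring probability.

**Proposition 1** (Bisector bound) *Let $P$ be rotationally invariant and $\|x'\|\le\|x\|$. Then*

$$q_R(x)\le q_R(x')+\mathbb P\Big(Y_1>\frac{\|x\|+\|x'\|}2\Big).$$

*Proof* Since $q_R$ depends only on the norm, we may take $x'=ae_1$ and $x=be_1$ with $0\le a\le b$. Then

$$\|Y-x\|^2-\|Y-x'\|^2=(b-a)(a+b-2Y_1).$$

Thus, unless $Y_1>(a+b)/2$, the inequality $\|Y-x\|<\|Y-Z\|$ implies $\|Y-x'\|<\|Y-Z\|$. Taking probabilities proves the claim. □

The main theorem follows at once.

**Theorem 1** (Approximate monotonicity of $S_R$) *Let $P$ be a rotationally invariant and sub-Gaussian distribution on $\mathbb R^d$, and let $c:=\kappa/4$. For any $n\ge2$, $0<\delta<1$, and $x,x'\in\mathbb R^d$ with $\|x'\|\le\|x\|$, with probability greater than $1-\delta$,*

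$$S_R(x)\le S_R(x')+e^{-c\|x\|^2}+\sqrt{\frac4{\delta n}}. \tag{4}$$

*Proof* By Proposition 1 and Eq. (3),

$$q_R(x)-q_R(x')\le\mathbb P(Y_1>\|x\|/2)\le e^{-c\|x\|^2}.$$

Now apply Lemma 1. □

Since Eq. (4) implies Eq. (2), this proves [11, Theorem 2] in full. The constant $c$ depends only on the tail of one coordinate and not on the dimension.

## 5 The constant in the exponent

The statement of [11, Theorem 2] only asks for some $c>0$, but the proof given there leads to $c=\kappa$. We now recover this value when $x'$ is not an atom, and then show that it cannot hold in general.

### 5.1 Recovering the original constant

**Proposition 2** (Convexity bound) *Let $P$ be rotationally invariant, $\|x'\|\le\|x\|$, and $P(\{x'\})=0$. Then*

$$q_R(x)\le q_R(x')+\mathbb P(Y_1>\|x\|). \tag{5}$$

*Proof* Again we may take $x'=ae_1$ and $x=be_1$ with $0\le a\le b$. Since $Z\ne x'$ almost surely and $Z_1$ is distributed as $Y_1$, it suffices to show that

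$$\mathbb P(\|Y-x\|<\|Y-z\|)\le\mathbb P(\|Y-x'\|<\|Y-z\|) \tag{6}$$

for every $z\ne x'$ with $z_1\le b$. The left side vanishes for $z=x$, so let $z\neq x$.

Consider the convex function $f(s):=\|z-se_1\|$. At $s\in\{a,b\}$, it is positive and has derivative $f'(s)=(s-z_1)/f(s)$. For these $s$, squaring shows that $\|Y-se_1\|<\|Y-z\|$ is equivalent to

$$2\Big\langle Y,\frac{z-se_1}{f(s)}\Big\rangle<\frac{\|z\|^2-s^2}{f(s)}=f(s)-2sf'(s).$$

The left side is distributed as $2Y_1$ for both values of $s$, so we only have to compare the right sides. Convexity gives $f(a)\ge f(b)-(b-a)f'(b)$ and $f'(a)\le f'(b)$, while $z_1\le b$ gives $f'(b)\ge0$. Therefore

$$f(a)-2af'(a)\ \ge\ f(b)-(a+b)f'(b)\ \ge\ f(b)-2bf'(b),$$

which proves Eq. (6). □

The last display replaces all three cases in the proof of [11, Lemma 2].

**Corollary 1** (Original constant) *If $P(\{x'\})=0$, then Theorem 1 holds with $c=\kappa$.*

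*Proof* Combine Proposition 2, Eq. (3), and Lemma 1. □

### 5.2 Optimality in the presence of atoms

The condition $P(\{x'\})=0$ is not part of the statement of [11, Proposition 6]. It is implicit in the proof, which divides by $\|Y-x'\|$, and in that paper's convention that distances between data points are distinct. The condition is needed.

**Proposition 3** (The factor $1/4$ is optimal) *In Theorem 1, $\kappa/4$ cannot be replaced by $\lambda\kappa$ for any absolute constant $\lambda>1/4$. In particular, Eq. (5) can fail if $x'$ is an atom.*

*Proof* Let $P$ be the equal mixture of the point mass at $0$ and $\mathcal N(0,I_d)$, for which we can take $\kappa=1/2$. Let $x'=0$ and $x=be_1$ with $b>0$ fixed, and let $\Phi$ be the standard normal distribution function. We condition on the components from which $Y$ and $Z$ are drawn.

- If $Y=Z=0$, neither point scores.
- If $Y$ is Gaussian and $Z=0$, then $x'$ never scores, and $x$ scores with probability $1-\Phi(b/2)$.
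- If $Z$ is Gaussian, then $(\|Y-Z\|^2-\|Y-w\|^2)/d\to1$ in probability as $d\to\infty$ for $w\in\{x,x'\}$, by the law of large numbers. Both points score with probability tending to $1$.

Hence $q_R(x)-q_R(x')\to\frac14(1-\Phi(b/2))$ as $d\to\infty$. This limit equals $e^{-(1+o(1))b^2/8}$ as $b\to\infty$. For $\lambda>1/4$, we can thus choose first $b$ and then $d$ such that $q_R(x)-q_R(x')>e^{-\lambda\kappa b^2}$. By Lemma 1, for fixed $\delta$, Eq. (4) with $c=\lambda\kappa$ then fails with probability tending to $1$ as $n\to\infty$. Finally, Eq. (5) would imply the case $\lambda=1$. □

## 6 Conclusion and future work

The rank score is approximately decreasing because a move toward the origin can only cost the votes of judges beyond the perpendicular bisector of the move. This observation and a variance bound prove the theorem of Rendsburg and Garreau with the optimal dimension-free exponent. Their larger constant in the absence of atoms follows from the convexity of the distance to a point.

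The Appendix shows that the scoring probability of a distribution without atoms can increase away from the center only in dimensions one and two. It would be interesting to determine the largest possible increase in the plane.

## Appendix: Removing the exponential term

Rendsburg and Garreau [11, Section 5.2] ask whether the exponential term can be removed for $d>1$. For distributions without atoms, the answer is yes for $d\ge3$ and no for $d=2$.

**Proposition 4** (Exact monotonicity) *Let $P$ be rotationally invariant with $P(\{0\})=0$. If $d\ge3$, then $q_R(x)$ is nonincreasing in $\|x\|$, so Eq. (4) holds without the exponential term. If $d=2$, then $q_R$ can have a strict local minimum at the origin.*

*Proof* Let $x=re_1$ with $r\geq0$, and condition on $\|Y\|=s>0$ and $\|Z\|=t>0$. The variables $U:=Y_1/s$ and $V:=-\langle Y,Z\rangle/(st)$ both have density proportional to $(1-u^2)^{(d-3)/2}$ on $(-1,1)$. They are independent, because the law of $V$ given $Y$ does not depend on $Y$. The conditional scoring probability is

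$$p_{s,t}(r)=\mathbb P\big(2s(rU+tV)>r^2-t^2\big).$$

For $d\ge3$, the density is symmetric and unimodal. The mass that such a law gives to an interval does not increase when the interval is shifted away from $0$, which is the one-dimensional case of Anderson's inequality [1]. Conditioning on $U$ or on $V$, as in Birnbaum's peakedness comparison [2], shows that $G(\alpha,\beta):=\mathbb P(|\alpha U+\beta V|\le1)$ is nonincreasing in each of $\alpha,\beta\ge0$. We have $p_{s,t}(t)=1/2$ and, for $r\ne t$,

$$p_{s,t}(r)=\frac12+\frac{\operatorname{sgn}(t-r)}2\,G\Big(\frac{2sr}{|r^2-t^2|},\frac{2st}{|r^2-t^2|}\Big).$$

Both arguments of $G$ increase in $r$ on $[0,t)$ and decrease on $(t,\infty)$. So $p_{s,t}$ is nonincreasing, and so is its average $q_R(re_1)$. Lemma 1 transfers this to $S_R$.

For $d=2$, we have $\mathbb P(V>-w)=\frac12+\frac1\pi\arcsin w$ for $|w|<1$, as well as $\mathbb EU=0$ and $\mathbb EU^2=1/2$. If $\gamma:=t/(2s)<1$, then as $r\to0$,

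$$p_{s,t}(r)=\frac12+\frac1\pi\,\mathbb E\arcsin\Big(\gamma+\frac{rU}t-\frac{r^2}{2st}\Big)=p_{s,t}(0)+\frac{4\gamma^2-3}{8\pi st\,(1-\gamma^2)^{3/2}}\,r^2+O(r^3).$$

Let $\|Y\|$ be uniform on $\{1,\tau\}$ with $1<\tau<2$. As $\tau\uparrow2$, the coefficient of $r^2$ tends to $+\infty$ for $(s,t)=(1,\tau)$ and stays bounded for the other three pairs. For $\tau$ close to $2$, the origin is therefore a strict local minimum of $q_R$. □
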